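# On the Regularity of Optimal Hybrid Trajectories and a Zeno Criterion on Riemannian Manifolds and Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies time optimal trajectories of autonomous hybrid systems with two fully actuated (Riemannian) modes, one smooth switching hypersurface and no state jumps. Neither transversality nor finiteness of the switchings is assumed. A Zeno time is a time near which a trajectory is not a finite concatenation of single mode arcs and singular sliding arcs. For an open dense set of pairs of metrics, we prove that every optimal trajectory has no Zeno time in dimension two, finitely many in dimension three, and at most countably many in every dimension. The proof rests on a local theorem which needs no genericity. At nondegenerate points it leads to an exact criterion for Zeno behaviour and gives the rate of accumulation. A left invariant satellite model illustrates the results.

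## I. Introduction

The Hybrid Minimum Principle (HMP) gives necessary conditions for a trajectory with a given finite sequence of discrete states, see [1], [2]. Taringoo and Caines [3] derive it on Lie groups, and use it in an algorithm which optimizes the switching states. They assume that the number of switchings is fixed and that the switching manifold is met transversally. To apply such a theory one needs to know what the switching sequence of an optimal trajectory can be.

Barles, Briani and Trélat [4] also assume locally finite switching. They remark that they know of no sufficient condition for the switchings to be locally finite, or even countable. Optimal Zeno executions of a bouncing ball appear in [5], the regularization of Zeno trajectories is studied in [6], and the law of a single refraction between anisotropic media is treated in [7].

For smooth control systems, the accumulation of switchings is the Fuller phenomenon, see [8], [9]. The closest result to ours is due to Boarotto and Sigalotti [10]. They prove that time optimal controls of generic single input control-affine systems are smooth outside a countable set. Their theorem does not apply to autonomous switching, where the dynamics are discontinuous in the state and the mode cannot be chosen freely.

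In this paper we treat time optimal control for two Riemannian modes separated by a smooth hypersurface, without state jumps. The main result, Theorem 2, concerns all optimal trajectories of a generic system. Their set of Zeno times is empty in dimension two, finite in dimension three, and countable in every dimension.

The proof is based upon Theorem 1, which holds for every smooth system of this class, including left invariant ones. It introduces a number $Z$ which compares the gain from short excursions off the switching manifold with the cost of zigzagging along it. At nondegenerate points, Zeno behaviour requires four sign conditions and $Z<1$. Theorem 3 proves the converse when the velocities of the two modes differ. In particular, "finite" cannot be replaced by "empty" in dimension three. The last section applies the criterion to a satellite whose switching manifold is a Lie subgroup.

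Genericity refers to all smooth metrics, not to left invariant ones. Contacts with the switching manifold without a change of mode are not counted, and a singular sliding arc counts as one arc. We do not decide whether the Zeno set is generically finite in dimension four and higher.

## II. Hybrid Systems

**Definition 1.** A *Riemannian hybrid system* is a quadruple $(M,S,g_+,g_-)$. Here $M$ is a connected smooth manifold of dimension $n\ge2$. It is the union of two closed regions $M_\pm$ with disjoint interiors, whose common boundary is the smooth hypersurface $S$. The $g_\pm$ are smooth Riemannian metrics on $M$. The mode $q\in\{+,-\}$ is identified with $\pm1$.

A *hybrid trajectory* is a Lipschitz curve $\gamma:[0,T]\to M$ with a finite subdivision such that, on each piece, $\gamma\in M_q$ and $|\dot\gamma|_q\le1$ for some $q$. Its cost is $T$.

In a $g_q$ orthonormal frame the dynamics are $\dot\gamma=\sum_ju_jf_{q,j}(\gamma)$, $|u|\le1$. We assume throughout:

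***A1:*** The metrics are complete, and $C^{-1}g_+\le g_-\le Cg_+$ for some $C$.

This is automatic on compact manifolds and for left invariant metrics. The infimum of the cost over all hybrid trajectories joining two points defines a complete, locally compact length metric $d$. Hence shortest paths exist, and length is the integral of metric speed [11].

**Definition 2.** An *optimal trajectory* is a unit speed shortest path of $d$.

Every time optimal hybrid trajectory is optimal in this sense.

On the side $M_q$ we use normal coordinates $(x,s)$, where $s\in S$ and $x\ge0$ is the $g_q$ distance to $S$. Then $g_q=dx^2+g_q^x$. For $\zeta=(s,\eta)\in T^*S$, let $H_q(x,\zeta)$ be half the squared norm of $\eta$ for the metric dual to $g_q^x$. Let $X_q$ be the Hamiltonian vector field of $H_q(0,\cdot)$, and let $v_q$ be its projection to $TS$. We define the following functions on $T^*S$:

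$$
\begin{gathered}
A_q=1-2H_q(0,\cdot),\qquad k_q=\partial_xH_q(0,\cdot),\\
c=X_+A_-=-X_-A_+,\qquad \beta_q=q\,X_qc,\qquad \beta=\beta_++\beta_- .
\end{gathered}
$$

The function $k_q$ is a normal curvature of $S$. It is positive when nearly tangent geodesics in $M_q$ bend back towards $S$. Set

$$
\Sigma=\{A_+=A_-=c=0\},\qquad D=A_--A_+,\qquad W=X_+-X_- .
$$

Thus $W$ is the Hamiltonian field of $D/2$, and

$$
WA_\pm=c,\qquad Wc=\beta. \tag{1}
$$

Where $\beta\ne0$, the field $X=(\beta_-X_++\beta_+X_-)/\beta$ is tangent to $\Sigma$. Where $\beta_\pm>0$, we put $\bar k_q=\max(k_q,0)$ and define the $C^1$ functions

$$
Z_q=\frac{2\bar k_q^{\,2}\,\beta_{-q}}{\beta_q^2},\qquad Z=Z_++Z_- .
$$

## III. The Minimum Principle along the Switching Manifold

*Weights* along a curve are measurable functions $\theta_\pm\ge0$ with sum one, such that $\theta_q=1$ whenever the curve is in $M_q\setminus S$.

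**Lemma 1.** Along an optimal trajectory near $S$ there are weights and a Lipschitz curve $\zeta=(s,\eta)$ such that, almost everywhere,

$$
\dot\zeta=\sum_q\theta_q\overrightarrow{H_q(x,\cdot)}(\zeta),\qquad
\theta_q\big(1-2H_q(x,\zeta)-\dot x^2\big)=0. \tag{2}
$$

In $M_q\setminus S$ we have $\ddot x=-k_q+O(x)$.

*Proof.* At almost every time at which a Lipschitz curve lies on $S$, its velocity $u$ is tangent to $S$. Its speed for $d$ is then

$$
F(u)=\min\{|w_+|_++|w_-|_-:\ w_++w_-=u,\ w_\pm\in TS\}.
$$

Indeed, two short arcs in $S$ give the upper bound. For the lower bound, choose a covector $p$ with $p(u)=F(u)$ and both dual norms at most one. The function $(x,s)\mapsto p\cdot s$ is $(1+o(1))$-Lipschitz near the point.

Consequently, whenever $\dot s=\sum\theta_qu_q$ for some weights, the squared speed is at most

$$
\dot x^2+\sum_q\theta_q\,g_q^x(u_q,u_q). \tag{3}
$$

Along the optimal trajectory, choose a measurable decomposition with $\dot x^2+g_q^x(u_q,u_q)=1$ when $\theta_q>0$. The covector $\eta=g_q^xu_q$ is the same for all such $q$, since on $S$ it equals $p$.

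Now replace $s$ by $s+\epsilon\xi$ and $u_q$ by $u_q+\epsilon\dot\xi$, where $\xi$ has compact support. Keep $x$, the side and the weights fixed. A unit speed shortest path minimizes the integral of the squared speed, so the first variation of the integral of (3) vanishes. This gives $\dot\eta=-\sum\theta_q\partial_sH_q$. The last assertion is the geodesic equation. ∎

Up to sign, $\eta$ is the part of the HMP adjoint which does not jump at a switching. It does not depend on the choice of weights, because the dual unit ball of $F$ is strictly convex.

**Definition 3.** An arc of an optimal trajectory is *pure of mode $q$* if it lies in $M_q$ and has unit $g_q$ speed. It is *singular* if it lies in $S$ and $\zeta\in\Sigma$ along it. A time $t_*>0$ is *Zeno from the left* if no arc $[t_*-\epsilon,t_*]$ is pure or singular. Zeno from the right is defined similarly, and a *Zeno time* is a time of either kind.

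The Zeno times form a closed set. On a compact interval without Zeno times, the trajectory is a finite concatenation of pure and singular arcs. Where $\beta\neq0$, a singular arc is the projection of an integral curve of $X$.

We measure the distance from singular motion by $r$, and we introduce an almost conserved quantity $I$:

$$
r^2=c^2+|A_+|+|A_-|+x,\qquad I=2\beta_-A_++2\beta_+A_--c^2 .
$$

Equation (2) gives

$$
\begin{gathered}
\dot A_+=-\theta_-c+O(x),\qquad \dot A_-=\theta_+c+O(x),\qquad \dot D=c+O(x),\\
\dot c=\theta_+\beta_+-\theta_-\beta_-+O(x),\qquad \dot I=O(r^2).
\end{gathered}\tag{4}
$$

Since also $\dot x=O(r)$, the function $r$ is Lipschitz. Time reversal and the exchange of the two modes both change the sign of $c$ and preserve the form of (4).

From now on we fix the weights. A *switching time* is a point common to the closed supports of $\theta_+dt$ and $\theta_-dt$. By connectedness, an interval without switching times is pure. An *excursion* is a component of $\{x>0\}$.

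The estimates below concern short arcs with $x$ small and $\zeta$ near a fixed $\zeta_*$ at which $A_\pm=0$. The symbol $o(1)$ denotes a quantity which tends to zero as the neighbourhood and the duration shrink. Coefficients are evaluated at $\zeta_*$ unless otherwise stated.

**Lemma 2.**

(i) At a switching time, $x=0$ and $A_\pm\ge0$. If $A_+$ or $A_-$ is positive, the switching time is isolated.

(ii) If $k_q>0$, a short pure arc of mode $q$ near $\zeta_*$ is a $g_q$ geodesic, with $\ddot x=-k_q+o(1)$.

(iii) On a pure arc of mode $q$ and duration $\ell$ with both ends on $S$, we have $x,A_q=O(\ell^2)$. If $k_q\ne0$, then $A_q=(1+o(1))\bar k_q^{\,2}\ell^2/4$ at both ends.

*Proof.* (i) The first statement follows from (2) by continuity. Suppose $A_q>0$. Near the given time, (2) shows that $\theta_q=0$ almost everywhere on $\{x=0\}$, and that $x$ is strictly monotone on excursions into $M_q$. Hence the mode is constant on each sufficiently short one-sided neighbourhood.

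(ii) The unconstrained $g_q$ geodesic joining the ends has velocity close to $v_q$. The signed distance to $S$ is therefore strictly concave along it. It thus lies in $M_q$ and coincides with the arc.

(iii) The first bounds follow from (2) and the boundedness of $\ddot x$ on excursions. If $k_q>0$, use (ii) and $A_q=\dot x^2$ at the ends. If $k_q<0$, no excursion can return to $S$, so $x=A_q=0$. ∎

## IV. Zeno Times of Optimal Trajectories

**Theorem 1.** Let $t_*$ be a Zeno time of an optimal trajectory. Then $\gamma(t_*)\in S$, and the following statements hold at $\zeta_*=\zeta(t_*)$.

(a) We have $\zeta_*\in\Sigma$. If $\beta_+\beta_-\ne0$, then $\beta_\pm>0$.

(b) If $\beta_\pm>0$, $k_+k_-\neq0$ and $Z\ne1$, then

$$
k_+>0,\qquad k_->0,\qquad Z<1 .
$$

On a side from which $t_*$ is Zeno, the trajectory is then an infinite sequence of geodesic arcs. They lie alternately in $M_+$ and $M_-$ and meet $S$ transversally. Their durations, numbered towards $t_*$, satisfy $\ell_{i+2}/\ell_i\to\rho_+\rho_-$, where $(\rho_+,\rho_-)$ is the unique solution in $(0,1)^2$ of

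$$
Z_q(1+\rho_q)^2+Z_{-q}(1+1/\rho_{-q})^2=4,\qquad q=\pm. \tag{5}
$$

(c) If $\beta_\pm>0$ and $t_*$ is an accumulation point of Zeno times, then $Z=1$ and $XZ=0$.

We first prove three lemmas, in which $\zeta_*\in\Sigma$ and $\beta_\pm>0$. A *window* is a short interval $[a,b]$ of an optimal trajectory, with $x(a)=x(b)=0$ and $\zeta$ near $\zeta_*$. We write $\delta=b-a$. On a window $x=O(\delta^2)$.

### A. Variation of the Switching Sequence

In this subsection $\beta_q$ and $k_q$ are frozen at $\zeta(a)$. A *competitor* consists of weights $\tilde\theta$ and a Lipschitz function $\tilde x\ge0$ with $\dot{\tilde x}=O(\delta)$ which vanishes at $a$ and $b$. On each component of $\{\tilde x>0\}$ a single mode $\tilde q$ is active. Put

$$
\tilde c(t)=c(a)+\int_a^t(\beta_+\tilde\theta_+-\beta_-\tilde\theta_-),\qquad
\mathcal F(\tilde\theta,\tilde x)=\int_a^b\Big(\frac{\tilde c^2}{2\beta}+\dot{\tilde x}^2-2k_{\tilde q}\tilde x\Big)dt .
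$$

For the weights of the optimal trajectory we write $\hat c$ in place of $\tilde c$. By (4), $\hat c=c+O(\delta^2)$.

**Lemma 3.** Every competitor with $\tilde c(b)=\hat c(b)$ satisfies

$$
\mathcal F(\theta,x)\le\mathcal F(\tilde\theta,\tilde x)+\frac C\delta\Big(\int_a^b(\tilde c-\hat c)\,dt\Big)^2+C\delta^4 .
$$

*Proof.* Let $H=\sum\theta_qH_q(x,\cdot)$ and $\tilde H=\sum\tilde\theta_qH_q(\tilde x,\cdot)$. Let $\tilde\zeta$ be the trajectory of $\tilde H$ starting from $\zeta(a)$. By (3), the length of $(\tilde x,\tilde s)$ is at most

$$
\tilde{\mathcal A}=\int_a^b\Big(\tilde\eta\cdot\dot{\tilde s}-\tilde H+\tfrac12+\tfrac12\dot{\tilde x}^2\Big)dt .
$$

The corresponding action $\mathcal A$ of the optimal trajectory equals $\delta$.

We use Goh's transformation [12]. Let

$$
y(t)=\int_a^t(\tilde\theta_+-\theta_+)=(\tilde c-\hat c)/\beta ,
$$

and write $\tilde\zeta=e^{yW}\omega$. The map $(y,\omega)\mapsto e^{yW}\omega$ pulls $\eta\,ds$ back to $\eta\,ds+\frac12D\,dy+\frac12d(yD)$. Since $y(a)=y(b)=0$, the action is unchanged if $(\tilde\zeta,\tilde H)$ is replaced by $(\omega,K)$, where $K=(\tilde H-\frac12\dot yD)\circ e^{yW}$. Moreover, $\omega$ is a trajectory of $K$. By (1), as functions on $T^*S$ and together with their derivatives,

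$$
K=H-\tfrac12yc-\tfrac14y^2\beta+\tilde xk_{\tilde q}-xk_q+O(\delta^3).
$$

In a chart, $\xi=\omega-\zeta$ therefore satisfies $\dot\xi=-\frac12y\overrightarrow c+O(|\xi|+\delta^2)$. Hence

$$
\xi=O(\delta^2),\qquad \dot\xi=O(\delta),\qquad \xi(b)=O\Big(\Big|\int_a^b y\Big|+\delta^3\Big).
$$

Let $e=\tilde s(b)-s(b)$. The curve $\zeta$ is stationary for the action of $H$, and the terms quadratic in $\xi$ contribute $O(\delta^4)$. Also $\frac12y\hat c+\frac14\beta y^2=(\tilde c^2-\hat c^2)/(4\beta)$. It follows that

$$
\tilde{\mathcal A}-\mathcal A=\eta(b)\cdot e+\tfrac12\big(\mathcal F(\tilde\theta,\tilde x)-\mathcal F(\theta,x)\big)+O(\delta^4).
$$

Finally, restore the endpoint by subtracting $e(t-a)/\delta$ from $\tilde s$, and $e/\delta$ from each velocity in (3). Since $\tilde s$ satisfies the Euler–Lagrange equation, the action changes by $-\tilde\eta(b)\cdot e+O(|e|^2/\delta)$. As $(\tilde\eta(b)-\eta(b))\cdot e=O(\delta^4)$, optimality gives the result. ∎

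On an arc of mode $q$ and duration $\ell=t_2-t_1$, the *parabolic profile* is $\tilde x=\bar k_q(t-t_1)(t_2-t)/2$. It contributes $-\bar k_q^{\,2}\ell^3/12$ to $\mathcal F$.

### B. Integral Identities

For a window, set

$$
R=r(a)+r(b),\quad J=\int_a^b r^2,\quad E=\frac1{2\beta}\int_a^bc^2,\quad N_q=\int_a^b\theta_q\dot x^2 .
$$

**Lemma 4.** On every sufficiently small window,

$$
\int\theta_qc^2=2\beta_{-q}E+o(J)+O(R^3), \tag{6}
$$

$$
N_q=k_q\int\theta_qx+o(J),\qquad N_q\le Z_qE+o(J)+O(R^3), \tag{7}
$$

$$
J\le C(E+R^3). \tag{8}
$$

*Proof.* Integration of $c^2\dot c$ gives $\beta_+\int\theta_+c^2-\beta_-\int\theta_-c^2=o(J)+O(R^3)$, and (6) follows.

On a pure arc of mode $q$ and duration $\ell$ we have $\dot c=q\beta_q+o(1)$, so

$$
\int c^2\ge(\beta_q^2-o(1))\,\ell^3/12. \tag{9}
$$

On an excursion, integration by parts gives $\int\dot x^2=(k_q+o(1))\int x$. Comparison with a parabola gives $\int x\le(\bar k_q+o(1))\ell^3/12$. Summing over the excursions and using (6) and (9), we obtain (7).

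By Lemma 2(iii), (2) and (9), we have $\int(x+\sum\theta_q|A_q|)\le CE$. To prove (8), it remains to bound $\int\theta_q|A_{-q}|$. Integration of the derivative of $cD$ yields

$$
\int c^2+\sum_q\beta_q\int\theta_q(A_{-q}-A_q)=o(J)+O(R^3). \tag{10}
$$

It therefore suffices to bound the negative part of $A_{-q}$. This part vanishes at switching times. On a component of their complement, of mode $q$ and duration $\ell$, it is at most $C\int(|c|+x)$ by (4), with an additional $R^2$ if the component starts at $a$. Now $\ell\int|c|\le\ell^3+\int c^2$ and $\ell R^2\le\ell^3+R^3$. By (9), the integral of the negative part over the window is $O(E+R^3)$. ∎

**Lemma 5.** Suppose there is a sequence of windows with $\delta\to0$, $\zeta\to\zeta_*$, $R=0$ and $J>0$. Then $Z=1$ and $XZ=0$ at $\zeta_*$.

*Proof.* By (8), $J$ and $E$ are comparable. Since $I(a)=0$, (4) gives $\int|I|=O(\delta J)=o(E)$. From (2), (7), (6) and the definition of $I$ we obtain

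$$
\int\theta_qA_q=3N_q+o(E),\qquad
\beta_q\int\theta_qA_{-q}=\beta_{-q}(E-3N_q)+o(E). \tag{11}
$$

Substitution in (10) gives

$$
N_++N_-=(1+o(1))E. \tag{12}
$$

Together with (7), this shows that $Z\ge1$.

Since $r=O(\delta)$, relations (7) and (12) give $\mathcal F(\theta,x)=o(\delta^3)$. Also $\int\hat c=O(\delta^3)$, because $D$ vanishes at both ends.

Suppose $Z>1$. Take for $\tilde c$ a triangular wave of mean zero, with slopes $\beta_+$ and $-\beta_-$, which starts from zero and has $p$ periods in the window. Use the parabolic profile on each complete monotone piece, and $\tilde x=0$ on the two end pieces. Then

$$
\mathcal F(\tilde\theta,\tilde x)=\big(1-Z+O(1/p)\big)\int\frac{\tilde c^2}{2\beta}.
$$

For a fixed large $p$ this is at most $-\epsilon\delta^3$, with $\epsilon>0$. Moving one switching by $O(\delta^2)$ ensures that $\tilde c(b)=\hat c(b)$, and we contradict Lemma 3. Hence $Z=1$, and now (7) and (12) force $N_q=(Z_q+o(1))E$.

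To obtain the second conclusion we compute $\dot I$ to the next order. Since $\overrightarrow{k_q}A_\pm=2X_\pm k_q$,

$$
\dot I=\sum_q\theta_q\big[2(X_q\beta_{-q})A_q+2(X_q\beta_q)A_{-q}+4\beta x\,Xk_q\big]+O(r^3).
$$

The integral of the left side is zero. If $k_q>0$, then $\int\theta_qx=(Z_q/k_q+o(1))E$. Otherwise this integral is $o(E)$, by the parabolic comparison in Lemma 4. Dividing by $E$ and using (11), we obtain in the limit

$$
\sum_q\Big[6Z_qX_q\beta_{-q}+2(1-3Z_q)\frac{\beta_{-q}}{\beta_q}X_q\beta_q+4\beta Z_q\frac{Xk_q}{k_q}\Big]=0, \tag{13}
$$

where the last term is omitted if $k_q\le0$. With the same convention, $Z=1$ gives

$$
XZ=\sum_q\Big[2Z_q\frac{Xk_q}{k_q}+(1-3Z_q)\frac{X\beta_q}{\beta_q}\Big].
$$

The bracket $[X_+,X_-]$ is a constant multiple of $\overrightarrow c$, so it annihilates $c$. This means that $X_+\beta_-=-X_-\beta_+$. Inserting the definition of $X$, we find that the left side of (13) equals $2\beta\,XZ$. ∎

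### C. Proof of Theorem 1

By time reversal we may assume that $t_*$ is Zeno from the left. Switching times then accumulate at $t_*$ from the left. By Lemma 2(i), $x=A_\pm=0$ at $t_*$.

*Step 1: the cases $c\neq0$ and $\beta_+\beta_-<0$.* Write $\delta=t_*-t$. Suppose that $c(t_*)\ne0$, and put $j=0$, or that $c(t_*)=0$ and $\beta_+\beta_-<0$, and put $j=1$. In the second case $x\le r^2=O(\delta^2)$. After exchanging the modes if necessary, (4) gives $c\ge\epsilon\delta^j$ and $D\le-\epsilon\delta^{j+1}$ to the left of $t_*$.

At each switching time there, $A_+=A_--D\ge\epsilon\delta^{j+1}$. These switching times are thus isolated, and infinitely many of them begin an arc of mode $+$. By Lemma 2(iii), such an arc lasts at least $\epsilon'\delta^{(j+1)/2}$. For $j=0$ this exceeds $\delta$, which is impossible. For $j=1$ it gives

$$
0\ge A_-(t_*)-A_-(t)=\int_t^{t_*}\theta_+c+O(\delta^3)\ge\epsilon''\delta^2-O(\delta^3),
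$$

which is also impossible. In particular $\zeta_*\in\Sigma$. The same argument shows that $r=0$ at every non-isolated switching time.

*Step 2: the case $\beta_\pm<0$.* At switching times, $-I$ is then comparable to $r^2$. Consider a pure arc of mode $q$ and duration $\ell$ between switching times $t_1<t_2$. By (4),

$$
0\le A_{-q}(t_2)\le r(t_1)^2+r(t_1)\ell-\epsilon\ell^2 .
$$

So $\ell=O(r(t_1))$, and $r=O(r(t_1))$ on the arc.

Fix a switching time $t_0<t_*$ near $t_*$, and let $\bar r$ be the maximum of $r$ over the switching times in $[t_0,t_*]$. Then $r\le C\bar r$ on this interval. Integration of $\dot I$ gives $\bar r^2\le C(t_*-t_0)\bar r^2$. Hence $\bar r=0$ and the interval is singular, a contradiction. This proves (a).

*Step 3: proof of (c).* Take three Zeno times $a<t<b$ near $t_*$. By (a), $[a,b]$ is a window with $R=0$. We have $J>0$, since otherwise $t$ would lie inside a singular arc. Lemma 5 now gives (c).

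*Step 4: a recurrence.* Assume the hypotheses of (b). By Lemma 5, $r>0$ on an interval $(t_*-\epsilon,t_*)$. By Step 1, the switching times there form a sequence $t_i\uparrow t_*$. Let $q_i$ be the mode on $[t_i,t_{i+1}]$, and put

$$
Z_i=Z_{q_i},\qquad Y_i=-q_ic(t_i),\qquad
\Delta_i=Y_i+Y_{i+1}=(\beta_{q_i}+o(1))\ell_i>0 .
$$

Let $R_i=\max_{j\ge i}|Y_j|>0$. At switching times $r^2\le C(c^2+|I|)$, and $\ell_j\le CR_i$ for $j\ge i$. Since $\dot I=O(r^2)$ and $I(t_*)=0$, it follows that $r=O(R_i)$ and $I=o(R_i^2)$ on $[t_i,t_*]$. Lemma 2(iii) and the definition of $I$ now give

$$
(1+o(1))Z_i\Delta_i^2+(1+o(1))Z_{i-1}\Delta_{i-1}^2=4Y_i^2+o(R_i^2). \tag{14}
$$

*Step 5: the case $Z<1$.* If $R_i$ were attained at some $j>i$, then (14) at $j$ would give $Z\ge1-o(1)$. Hence $|Y_i|$ is eventually strictly decreasing. As $\Delta_i>0$, we have $Y_i=R_i>0$. The ratios $\rho_i=Y_{i+1}/Y_i\in(0,1)$ satisfy

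$$
Z_i(1+\rho_i)^2+Z_{i-1}(1+1/\rho_{i-1})^2=4+o(1).
$$

This is impossible if $Z_{i-1}=0$. So $k_\pm>0$, and Lemma 2 shows that the arcs are geodesics transversal to $S$. Moreover $\rho_{i-1}=\Psi_{q_i}(\rho_i)+o(1)$, where

$$
\Psi_q(\rho)=\Big(\sqrt{\big(4-Z_q(1+\rho)^2\big)/Z_{-q}}-1\Big)^{-1}.
$$

Each $\Psi_q$ is increasing and convex, and maps $[0,1]$ into $(0,1)$. Hence $\Psi_{-q}\circ\Psi_q$ has exactly one fixed point. The upper and lower limits of $\rho_i$ along the indices with $q_i=q$ are both fixed points. They therefore coincide, which gives (5) and the limit of $\ell_{i+2}/\ell_i$.

*Step 6: exclusion of $Z>1$.* Suppose first that one of $Z_\pm$ is zero. There are arbitrarily large $i$ with $Z_i=Z$ and $\max(|Y_i|,|Y_{i+1}|)=R_i$. By (14) at $i$ and $i+1$, the three numbers $Z(Y_i+Y_{i+1})^2$, $4Y_i^2$ and $4Y_{i+1}^2$ agree up to $o(R_i^2)$. This contradicts $Z\neq1$.

Now let $Z_\pm>0$. Choose indices $i\to\infty$ of the same parity, with $|Y_i|=R_i$, such that $Y_{i+j}/R_i$ tends to a limit $y_j$ for every $j\ge0$. After renumbering, $|y_0|=1$, $d_j:=y_j+y_{j+1}\ge0$, and

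$$
Z_jd_j^2+Z_{j-1}d_{j-1}^2=4y_j^2,\qquad j\ge1. \tag{15}
$$

No $y_j$ vanishes, since (15) would propagate a zero back to $y_0$.

Infinitely many $y_j$ are negative. Otherwise, divide (15) by $y_j^2$ and sum over $p$ consecutive large indices. The inequality $(1+\rho)^2+(1+1/\rho)^2\ge8$ for $\rho>0$ gives $4p\ge4Zp-O(1)$, which is false for large $p$.

We apply Lemma 3 to the windows $[t_i,t_{i+p}]$ with $p$ fixed, using parabolic profiles. Suppose $d_j=0$ for some $j\ge1$. Then $d_{j\pm1}>0$ by (15). Interchange arcs $j$ and $j+1$, and use a single profile on the arcs $j-1$ and $j+1$, which are now adjacent. This lowers $\mathcal F$ by a fixed multiple of $R_i^3$ and changes $\int\hat c$ by $o(R_i^2)$, contradicting Lemma 3. So $d_j>0$ for all $j\ge1$.

We may therefore vary the values $y_2,\dots,y_{p-1}$. The duration of the window is preserved when $\sum y_j$ is preserved. Up to additive constants, the rescaled $\int\tilde c$ is proportional to $\sum q_jy_j^2$, and the rescaled $24\beta_+\beta_-\mathcal F$ equals

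$$
P(y)=4\sum y_j^3-\sum Z_j(y_j+y_{j+1})^3 .
$$

Choose three indices $j\ge2$ with $y_j<0$, and take $p$ larger than all three. No two of them are adjacent. Choose $h\ne0$ supported on them with $\sum h_j=\sum q_jy_jh_j=0$. In the limit, Lemma 3 gives

$$
P(y)\le P(y+\epsilon h)+C\epsilon^4
$$

for small $\epsilon$ of either sign. But the second derivative of $P$ along $h$ is

$$
\sum_j\big(24y_j-6Z_jd_j-6Z_{j-1}d_{j-1}\big)h_j^2<0 .
$$

This contradiction completes the proof. ∎

## V. Generic Hybrid Systems

**Theorem 2.** Fix $M$ and $S$. There is an open dense set of pairs $(g_+,g_-)$, in the Whitney $C^\infty$ topology, for which the Zeno set $\mathcal Z$ of every optimal trajectory has the following properties.

(i) If $n=2$, then $\mathcal Z$ is empty.

(ii) If $n=3$, then $\mathcal Z$ is finite. Outside a locally finite subset of $S$, which depends only on the system, every Zeno time satisfies the conclusions of Theorem 1(b).

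(iii) For every $n$, $\mathcal Z$ is a union of at most $1+(2n-1)(2n+4)$ discrete sets. In particular it is countable, and its complement is covered by countably many pure and singular arcs.

Put $m=n-1$ and $N=2m+1$. In a chart of $S$, the functions of Section II depend semialgebraically on $\eta$ and on the jets of the quadratic forms $H_\pm(0,\cdot)$ and $k_\pm$. These four forms can be perturbed independently by perturbing $g_\pm^x$.

We call a system of conditions *avoidable* if it defines a semialgebraic set of codimension greater than $2m$ in the space of pairs ($\eta$, jet). The closure of its projection to the jet space then has codimension greater than $\dim S$. Thom's transversality theorem [13], applied on a locally finite atlas, shows that finitely many avoidable systems have no solution for an open dense set of metrics.

A *word of length $j$* is a function $X_{q_1}\cdots X_{q_j}c$. For a function $h$ with $Wh\ne0$, let

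$$
X^h=X_--\frac{X_-h}{Wh}\,W .
$$

This is the unique affine combination of $X_+$ and $X_-$ which annihilates $h$. In particular $X^c=X$.

**Lemma 6.** Each of the following systems of conditions at a point of $\Sigma$ is avoidable.

1. $X_+^ic=0$ for $1\le i\le N$.
2. $v_+=v_-$, and $Wh=0$ for every coordinate $h$ of $v_+-v_-$.
3. $Wh\neq0$ and $(X^h)^if=0$ for $1\le i\le N$, in any of the following cases:
   - (a) $h$ is a coordinate of $v_+-v_-$, and $f=c$;
   - (b) $h=c$ and $f=\beta_q$;
   - (c) $v_+\ne v_-$, and $h,f$ are given words of equal length containing different numbers of factors $X_+$;
   - (d) $\beta_\pm>0$, the set $Q=\{q:k_q>0\}$ is nonempty, $h=c$, and $f=\sum_{q\in Q}2k_q^2\beta_{-q}/\beta_q^2-1$.

*Proof.* Centre the chart at the point, and perturb $H_-$ by $u(s)H_-$, where $u$ is a homogeneous polynomial. A word of length $j$ depends on the $(j+1)$-jet. If $u$ has degree $j+1$, the first variation of the word is $-\sigma u$, where

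$$
\sigma=\partial_{v_{q_1}}\cdots\partial_{v_{q_j}}\partial_{v_+}.
$$

Thus the conditions in 1 have a triangular Jacobian of rank $N$.

In cases 3(a)–(c), let $p$ be the order of the jet on which $f$ depends. Let $\sigma_f$ and $\sigma_h$ be the corresponding operators of order $p$, so that $\sigma_h=0$ in (a) and (b). Let $v$ be the projection of $X^h$. It is nonzero, because $\eta(v)=1$.

If $h$ varies by $h'$, the coefficient of $W$ in $X^h$ varies by $-X^hh'/Wh$, up to terms of lower order. Hence, for $u$ of degree $p+i$, the first variation of $(X^h)^if$ is

$$
-\partial_v^{\,i}\Big(\sigma_f-\frac{Wf}{Wh}\,\sigma_h\Big)u ,
$$

and the earlier conditions are unaffected. This operator is nonzero. In case (c), the reason is that $v_\pm$ are linearly independent and $\sigma_f,\sigma_h$ are distinct monomials. The Jacobian again has rank $N$.

In case 3(d), perturb $k_q$ for some $q\in Q$ by $uH_q$, with $u$ of degree $i$. This leaves $X^h$ unchanged, and changes $(X^h)^if$ by a nonzero multiple of $\partial_v^iu$.

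For 2, write $D=\eta\cdot B(s)\eta$, so that $v_+-v_-=B\eta$. Let $w=\partial_sD/2$. When $B\eta=0$, we have $W(B\eta)=-Bw$ and $c=2w\cdot v_+$. Suppose $B$ has corank $\nu$, which imposes $\nu(\nu+1)/2$ conditions. The requirements $B\eta=0$ and $A_+=0$ impose $m-\nu+1$ more. The requirements $Bw=0$ and $w\cdot v_+=0$ impose a further $m-\nu+1$ on the first derivatives of $B$, since $\eta\in\ker B$ and $\eta\cdot v_+=1$. The total is $2m+(\nu^2-3\nu+4)/2>2m$. ∎

*Proof of Theorem 2.*

*Step 1: dimension two.* The equations $A_+=A_-=c=0$ are independent, as is seen by varying the values of $H_\pm$ and then the first derivatives of $H_-$. For $m=1$ they are avoidable, and Theorem 1(a) gives (i).

*Step 2: dimension three.* Now any two further independent conditions on $\Sigma$ are avoidable. The perturbations in Lemma 6 allow us to exclude:

- the simultaneous vanishing of two of $\beta_+,\beta_-,k_+,k_-$;
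- the conditions $\beta\ne0$ and $f=Xf=0$, where $f$ is $\beta_q$, $k_q$ or a function from case 3(d).

For the pair $\beta_+,\beta_-$, we use the independence of $\partial_{v_+}^2$ and $\partial_{v_-}\partial_{v_+}$ when $v_+\neq v_-$. Otherwise $v_+=v_-$ is itself a further condition.

Let $\mathcal E$ be the set of points of $\Sigma$ at which either $\beta_+\beta_-=0$, or $\beta_\pm>0$ and $k_+k_-(Z-1)=0$. Near each point of its closure we have $\beta\ne0$, so $\Sigma$ is locally an integral curve of $X$. The functions listed above have simple zeros along it. Near a zero of $\beta_q$, the function $Z$, where defined, tends to zero if $k_q<0$ and to infinity if $k_q>0$. Thus $\mathcal E$ has no accumulation point. The fibres of $\{A_+=0\}$ are compact, so the projection of $\mathcal E$ to $S$ is locally finite. Theorem 1(b) applies to every Zeno time with $\zeta\notin\mathcal E$.

Suppose that Zeno times accumulate at $t_*$. By Theorem 1(a) and (c), some $\beta_q$ vanishes at $\zeta(t_*)$. A shortest path is injective, so the nearby Zeno times have $\zeta\notin\mathcal E$. They therefore satisfy $k_\pm>0$, $\beta_\pm>0$ and $Z<1$. But we have just seen that $Z\to\infty$ in this situation. Hence the compact set $\mathcal Z$ is finite.

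*Step 3: arbitrary dimension.* We follow the idea of [10] that each further accumulation imposes a new condition on the jets. For a set of times $K$, let $K'$ be the set of its non-isolated points, and let $K^{(i)}$ be the iterates of this operation. Assume that all the systems in Lemma 6, with words of length at most $N$, have been excluded.

For $t\in\mathcal Z'$, let $j(t)\in\{1,\dots,N\}$ be the least length of a word which is nonzero at $\zeta(t)$. If $j(t)=1$, Theorem 1 shows that $\beta_+=0$, or $\beta_-=0$, or one of the three functions in case 3(d) vanishes. We may therefore partition $\mathcal Z'$ into $N+5$ classes:

- five classes with $j=1$;
- one class with $j\ge2$ and $v_+=v_-$;
- one class for each $j\in\{2,\dots,N\}$ with $v_+\ne v_-$.

Let $K$ be a class and let $t\in K'$. Take $t_i\to t$ in $K$. Since $x(t)=0$, (2) shows that a subsequence of $(\zeta(t_i)-\zeta(t))/(t_i-t)$ converges to a convex combination of $X_\pm$. This vector annihilates every smooth function which vanishes on $K$.

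It follows that some function $h$ vanishes on $K$ and has $Wh\neq0$ at $t$. In the class with $v_+=v_-$, this is given by Lemma 6(2). In the other classes, take a word $h$ of length $j-1$ with $(X_+h,X_-h)\ne0$. A convex combination of these two numbers is zero, so they are different. In every class there is a second function $f$ vanishing on $K$ such that $(h,f)$ is as in Lemma 6(3).

Near $t$, the limit of the difference quotients must be $X^h$. Hence $X^hf=0$ on $K'$ near $t$, and by induction $(X^h)^if=0$ on $K^{(i)}$ near $t$. By Lemma 6(3), $K^{(N)}$ is empty. So $K$ is the union of the $N$ discrete sets $K^{(i)}\setminus K^{(i+1)}$, $0\le i<N$. Adding the discrete set $\mathcal Z\setminus\mathcal Z'$ gives $1+N(N+5)$ sets, which proves (iii). ∎

## VI. Sufficiency of the Zeno Criterion

**Theorem 3.** Let $\zeta_*\in\Sigma$ satisfy

$$
v_+\ne v_-,\qquad k_\pm>0,\qquad \beta_\pm>0,\qquad Z<1 .
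$$

Given a neighbourhood of $\zeta_*$, there is a nonempty open set of pairs of endpoints such that every optimal trajectory joining them has $\zeta$ in that neighbourhood and has exactly two Zeno times. These two times bound a singular arc.

*Proof.*

*Step 1: a calibration.* We use a flow-out construction from the Hamiltonian theory of singular arcs, cf. [14]. At $\zeta_*$ the vectors $X_\pm$ span an isotropic plane which projects injectively to $TS$. Extend it to a Lagrangian subspace $L$ transverse to the fibre. Then $L\cap\ker dc$ is tangent to $\Sigma$ and contains $X$.

The kernel of the symplectic form on $\Sigma$ is spanned by $X$. Choosing a Lagrangian submanifold of the local quotient $\Sigma/X$, we obtain an $X$ invariant isotropic submanifold of $\Sigma$ tangent to $L\cap\ker dc$. Its flow-out by $W$ is Lagrangian and tangent to $L$. It is therefore the graph of $d\varphi$ for a function $\varphi$ on a neighbourhood in $S$.

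Let $y$ be the flow parameter, regarded as a function on $S$, and let $b_q=\beta_q/\beta$. By (1) and the identity $X_q=X+qb_qW$,

$$
A_q(d\varphi)=\tfrac12\beta y^2+O(y^3),\qquad dy(v_q)=qb_q\ \text{ on }\{y=0\}.
$$

Define a continuous function by $\Phi=\varphi+\mu y^3-q\kappa_qxy$ on $M_q$, where $\mu$ and $\kappa_q$ are constants. Then

$$
1-|d\Phi|_q^2=\big(\tfrac12\beta-6\mu qb_q-\kappa_q^2\big)y^2+2(\kappa_qb_q-k_q)x+o(x+y^2).
$$

For $\kappa_q=k_q/b_q$, the average of the two coefficients of $y^2$ with weights $b_{-q}$ is $\beta(1-Z)/2>0$. We can thus choose $\mu$ so that both are positive, and then increase each $\kappa_q$ slightly. This gives $|d\Phi|_q^2\le1-\epsilon(x+y^2)$ locally.

Let $\Gamma:[0,T]\to S$ be the projection of the integral curve of $X$ through $\zeta_*$, with $T$ small. Along $\Gamma$ the function $\Phi$ increases at unit rate, so $\Gamma$ is optimal. For an optimal trajectory whose endpoints tend to those of $\Gamma$, the length minus the increment of $\Phi$ tends to zero. With the unit vectors $U_q=(\dot x,u_q)$ of Lemma 1, this difference equals

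$$
\frac12\int\sum_q\theta_q\big(1-|d\Phi|_q^2+|U_q-\nabla_q\Phi|_q^2\big)dt .
$$

Hence $x$, $y$ and $\eta-d\varphi$ tend to zero in the mean. They are uniformly Lipschitz, so they tend to zero uniformly. Thus $\sigma:=\sup r\to0$.

*Step 2: a local inequality.* We claim that on every subinterval $[a,b]$ of such a trajectory,

$$
\int_a^br^2\le C\big(r(a)+r(b)\big)^3+C(b-a)^4. \tag{16}
$$

Since $r$ is Lipschitz, this is clear when $b-a$ is at most a fixed large multiple of $R=r(a)+r(b)$. Otherwise we may move $a$ and $b$ inwards by $O(R)$ to times on $S$, because $\ddot x\le-\epsilon$ on excursions. So we may assume that $[a,b]$ is a window.

Take the competitor with $\tilde x=0$ whose $\tilde c$ goes to zero at full slope, remains there, and returns to $\hat c(b)$ at full slope. Its value is $O(R^3+\delta^4)$. By (4), both $\int\hat c$ and $\int\tilde c$ are $O(R^2+\delta^3)$. Lemma 3 gives $\mathcal F(\theta,x)\le C(R^3+\delta^4)$. On the other hand, (7) gives

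$$
\mathcal F(\theta,x)\ge(1-Z)E-o(J)-C(R^3+\delta^4).
$$

Now (8) proves (16).

*Step 3: the singular arc is reached.* Fix a large number $p$. Suppose $r(t)>0$ at a time whose distance from both ends exceeds $4p\sigma$. If $r$ exceeds $2r(t)$ somewhere within distance $pr(t)$ of $t$, move to that time and repeat. Since $r\le\sigma$, the process stops after a total displacement of at most $2p\sigma$. We obtain $t_0$, with $r_0=r(t_0)>0$, such that $r\le2r_0$ for $|t-t_0|\le pr_0$.

If $p^4\sigma\le1$, (16) bounds $\int r^2$ over this interval by $Cr_0^3$. Hence the interval contains times $a<t_0<b$ at which $r\le Cr_0/\sqrt p$. The Lipschitz bound on $r$ and a second application of (16) give

$$
\epsilon r_0^3\le\int_a^br^2\le C\big(p^{-3/2}+p^4\sigma\big)r_0^3 .
$$

This is false if $p$ is large and $\sigma$ is then small enough. So $r$ vanishes on a middle interval. By Lemma 5, for small $T$ its whole zero set is an interval $[t_1,t_2]$.

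Choose both endpoints off $S$, so that $t_1$ and $t_2$ are interior times. By Lemma 2(ii), a pure arc of mode $q$ ending at $t_1$ would have $A_q(t_1)=\dot x^2>0$. Hence $t_1$ is Zeno from the left, and similarly $t_2$ is Zeno from the right. By Theorem 1(a) there are no other Zeno times. ∎

Since $dA_+$, $dA_-$ and $dc$ are independent at $\zeta_*$, the hypotheses of Theorem 3 persist under small perturbations of the system. They can be met on any $(M,S)$ with $n\ge3$. Choose the values of $H_\pm$ so that $A_\pm=0$ and $v_+\ne v_-$. Use the first and second derivatives of $H_-$, as in Section V, to obtain $c=0$ and $\beta_\pm=1$. Then take $k_\pm$ small and positive. Consequently Theorem 2(i) fails in every dimension $n\ge3$.

## VII. Satellite Example

When the metrics are left invariant and $S$ is a Lie subgroup, the functions $A_q,k_q,c,\beta_q$ are polynomials in the left trivialized adjoint $\lambda$. The criterion is then algebraic.

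Consider a satellite with attitude $g\in SO(3)$ and one translational coordinate $z$. The state space is $SO(3)\times\mathbb R$, the switching manifold is the subgroup $\{z=0\}$, and the mode is $q=\operatorname{sign}z$. Identify $so(3)$ with $(\mathbb R^3,\times)$, and let

$$
\dot g=g\Big(u_1(e_1+qe_2)+u_2e_2+\tfrac12(u_3-u_4)e_3\Big),\qquad \dot z=u_4,\qquad |u|\le1 .
$$

Only the axis of the first actuator changes at a switching. Here $x=|z|$, and

$$
A_q=1-(\lambda_1+q\lambda_2)^2-\lambda_2^2-\tfrac14\lambda_3^2 .
$$

The field $X_q$ is given by the Euler equation $\dot\lambda=\lambda\times v_q$. Along a geodesic $\dot z=p-\lambda_3/2$, where $p$ is constant. These equations give

$$
D=4\lambda_1\lambda_2,\qquad c=\lambda_3(3\lambda_1^2-7\lambda_2^2),\qquad
k_q=\tfrac12(\lambda_1^2+q\lambda_1\lambda_2-\lambda_2^2).
$$

Thus $\Sigma$ consists of three pairs of values of $\lambda$:

| $\lambda$ | $\beta_\pm$ | $k_\pm$ | $Z$ |
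|---|---|---|---|
| $\pm e_1$ | $3$ | $1/2$ | $1/3$ |
| $\pm e_2/\sqrt2$ | $7/4$ | $-1/4$ | $0$ |
| $\pm2e_3$ | $0$ | $0$ | undefined |

Theorem 1(b) excludes Zeno times at the second pair. For the third pair, note that the geodesics normal to $S$ rotate about $e_3$. Hence $\pm2e_3$ is an equilibrium of the Euler equation of every $H_q(x,\cdot)$. By (2), a trajectory which has this adjoint at a point of $S$ is singular near that point.

All Zeno times therefore occur at $\lambda=\pm e_1$. By Theorem 1(c), every optimal trajectory has finitely many of them. There $Z_\pm=1/6$, and (5) reduces to $\rho+1/\rho=4$. At each Zeno time the durations of successive arcs satisfy

$$
\ell_{i+1}/\ell_i\longrightarrow2-\sqrt3 .
$$

Since $v_q=e_1+qe_2$ at $\lambda=e_1$, Theorem 3 shows that this behaviour occurs for an open set of boundary conditions. For those conditions no trajectory with finitely many switchings is optimal. An HMP algorithm with a prescribed finite switching sequence therefore cannot attain the optimal cost.
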